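# On the Number of Distance Computations Needed to Verify Hubness

Claude

*Autonomous unpublished manuscript*

## Abstract

A hub is a point that belongs to the $k$-nearest neighbor (kNN) lists of unusually many other points. We determine how many distance computations are needed to measure the hubness of $n$ points when the distance is a black box. For every fixed $k$ and all sufficiently small $\epsilon$, estimating the antihub fraction, the Robin Hood index or the hub occurrence within $\epsilon$ takes $\Theta(ns\log(en/s))$ distance computations, where $s=\min\{n,1/\epsilon^2\}$. At constant accuracy this is $\Theta(n\log n)$. The same bound holds for the average of any non-affine function of the $k$-occurrence that grows at most like a square root. The upper bound is attained by *RevHub*, a sampling algorithm that works for every data set and every dissimilarity. The lower bound holds for adaptive randomized algorithms, even in metric spaces.

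The customary measure, skewness, is polynomially harder. For fixed $k$ and $k$-occurrences with standard deviation at least $1/2$, telling skewness at most 1 from skewness at least 2 takes $\Theta(n^{5/3})$ distance computations. Under the Orthogonal Vectors conjecture, the exponent $5/3$ is optimal for running time even when the coordinates are given.

## Introduction

The *$k$-occurrence*, or *frequency*, of a point is the number of kNN lists that contain it. In high dimensions the frequencies tend to be very unequal: some points become hubs, and many others, the *antihubs*, appear in no list (Radovanović, Nanopoulos, and Ivanović 2010). Measuring this inequality is called *hubness verification*. It is the first step of a hubness analysis (Feldbauer, Rattei, and Flexer 2020), and it is repeated for every embedding or reduction method under comparison (Salvy, Talbot, and Thirion 2026). The exact method computes all pairwise distances.

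Dong et al. (2025) proposed SamHub to avoid this quadratic cost. It samples points and computes their kNN lists. Their analysis finds a hub of frequency $f$ from $O((n/f)\log n)$ lists, so it is fast when some hub is very large. SamHub also estimates the skewness of the frequencies, without a guarantee. This leaves open the question that motivated their work: *how many distance computations does hubness verification need?*

Sampling lists cannot give a good answer. When hubs are numerous and of moderate size, a small sample of lists contains no repeated point. In fact, estimating the antihub fraction requires $n^{1-o(1)}$ lists, and a list costs $n-1$ distance computations.

We sample the points whose frequency is wanted, and abandon each list as soon as it cannot contain any of them. The exact frequency of a random point then costs $O(kn\log n)$ distance computations in expectation. Our main result is that, for fixed $k$, this is optimal in both $n$ and $\epsilon$ for a whole class of hubness measures. In particular, the logarithm cannot be removed. We also determine the cost of the skewness. Table 1 summarizes the results, all of which are theoretical.

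| Task | Distance computations | Conditions |
|---|---|---|
| Antihub fraction, Robin Hood index, hub occurrence, within $\epsilon$ | $\Theta(ns\log(en/s))$, $s=\min\{n,\epsilon^{-2}\}$ | fixed $k$, small $\epsilon$ |
| Share of list entries held by hubs, for all hub sizes at once | $O(n\log n)$ expected | any $k$; constant error in share and in relative size |
| Skewness at most $\theta$ or at least $2\theta$ | $\Theta(n^{5/3}/\theta^{1/3})$ | fixed $k$, standard deviation $\ge 1/2$, $1\le\theta\le c\sqrt n$ |

Table 1: Upper bounds hold for every dissimilarity. Lower bounds hold already for metrics.

## Related Works

Radovanović, Nanopoulos, and Ivanović (2010) measure hubness by the skewness

$$S^k=\mu_3/\sigma^3,$$

where $\mu_3$ and $\sigma$ are the third central moment and the standard deviation of the frequencies. Feldbauer et al. (2018) proposed the Robin Hood index as an alternative. Existing software speeds up these measures with approximate nearest neighbor indexes (Feldbauer, Rattei, and Flexer 2020), which give no bound on the error of the resulting score. We know of no earlier method that provably estimates the measures in the first row of Table 1 with $n^{2-\Omega(1)}$ evaluations of an arbitrary distance.

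A random entry of a random list is a sample from the distribution proportional to frequency, so results on distribution estimation apply. For the support size they save only a logarithmic factor (Valiant and Valiant 2017). Counting the distinct values in a sequence of length $m$, within a small constant times $m$, needs $m^{1-o(1)}$ probes (Raskhodnikova et al. 2009). Peng and Wang (2023) prove a similar barrier for testing digraphs through outgoing edges only. Our algorithms avoid these barriers by reading single distances. Our upper bound for skewness is an application of the collision estimator analyzed by Acharya et al. (2017).

Stopping a randomly ordered scan early is the pruning rule of Bay and Schwabacher (2003) for outlier detection. The harmonic sums in our analysis also appear in the sketches of Cohen (1997), which Buchnik and Cohen (2016) use for reverse ranks in explicitly given graphs. Czumaj and Sohler (2020) estimate the total length of a metric kNN graph from few distances.

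Our lower bound uses numerical values that reveal little beyond their order. Gravin, Sun, and Tang (2023) give a general construction of this kind with numbers of tower size. We only need to hide the rank of the best value seen so far, and $O(\log^2 n)$ bits suffice for this. Our conditional lower bound uses the standard link between orthogonal vectors and Hamming nearest neighbors (Alman and Williams 2015).

## Verifying Hubness with RevHub

Let $\mathcal X$ be a set of $n$ points, let $1\le k<n$, and let $\mathrm{dist}$ be any real function on pairs. An algorithm learns about $\mathcal X$ only by evaluating $\mathrm{dist}$. The list $kNN(y)$ holds the $k$ points $x\ne y$ with smallest $\mathrm{dist}(y,x)$, with ties broken by index. The frequency of $x$ is $f(x)=|\{y:x\in kNN(y)\}|$, so $\sum_x f(x)=kn$. The share of list entries held by points of frequency at least $t$ is

$$H(t)=\frac1{kn}\sum_{x:\,f(x)\ge t}f(x).$$

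A function $\varphi$ on the nonnegative integers defines the hubness measure

$$\Phi_\varphi=\frac1n\sum_{x\in\mathcal X}\varphi(f(x)).$$

If $\varphi$ is affine, then $\Phi_\varphi$ does not depend on the data. Three standard measures come from non-affine functions with $|\varphi|\le1$:

- The *antihub fraction* has $\varphi(t)=\mathbf 1[t=0]$.
- The *Robin Hood index* $\sum_x|f(x)-k|/(2kn)$ has $\varphi(t)=\max\{0,1-t/k\}$.
- The *hub occurrence* $H(2k)$ has $\varphi(t)=1-(t/k)\mathbf 1[t<2k]$.

Algorithm 1 puts the data in random order with the sample in front. Every point scans this order and keeps its $k$ best candidates. A candidate that drops out never returns, so the scan can stop once the whole sample has dropped out.

**Algorithm 1: RevHub**

**Require:** Data set $\mathcal X$, sample size $s$, list length $k$, a dissimilarity

▷ **Sampling step:**

1. Draw $x_1,\dots,x_s$ independently and uniformly from $\mathcal X$. Let $\mathcal S$ be the set of these points, each with a counter set to 0.
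2. List $\mathcal S$ in random order, followed by $\mathcal X\setminus\mathcal S$ in random order.

▷ **Scanning step**, for each $y\in\mathcal X$:

3. Scan the points other than $y$ in this order, keeping the $k$ nearest to $y$ so far.
4. Abandon the scan as soon as all of $\mathcal S\setminus\{y\}$ has been scanned and no point of $\mathcal S$ is kept.
5. If the scan reaches the end, increment the counters of the kept points of $\mathcal S$.

**Ensure:** The frequencies $f(x_1),\dots,f(x_s)$

**Time complexity.** Besides drawing the order, RevHub performs at most one heap update per distance computation. It uses $O(n)$ extra memory. We therefore count only distance computations.

### Theoretical Analysis of RevHub

**Theorem 1.** *Let $ks\le n$. For every data set and dissimilarity, RevHub returns the exact frequencies of the sampled points. Its expected number of distance computations is at most $2ksn\ln\frac{en}{ks}$.*

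*Proof.* If the scan of $y$ is abandoned, then $kNN(y)$ contains no point of $\mathcal S$. Otherwise the scan ends with $kNN(y)$. Hence the counters are exact.

Fix $y$ and condition on $r=|\mathcal S\setminus\{y\}|\le s$. The order of $\mathcal X\setminus\{y\}$ is uniformly random. For $t\ge r$, position $t+1$ is scanned only if one of the first $r$ points is among the $k$ nearest of the first $t$. By symmetry and the union bound, this has probability at most $ks/t$. The expected cost of $y$ is therefore at most

$$1+\sum_{t=1}^{n-2}\min\Big\{1,\frac{ks}t\Big\}\le1+ks+ks\ln\frac n{ks}\le2ks\ln\frac{en}{ks}.\qquad\square$$

Define

$$s_\epsilon=\min\{n,\epsilon^{-2}\},\qquad Q^*(n,\epsilon)=n\,s_\epsilon\ln(en/s_\epsilon).$$

**Corollary 1.** *Fix $k$ and a function $\varphi$ with $|\varphi(t)|\le B\sqrt{t+1}$ for a constant $B$. For $0<\epsilon<1$ and every dissimilarity, $O(Q^*(n,\epsilon))$ distance computations suffice to estimate $\Phi_\varphi$ within $\epsilon$ with probability at least $2/3$.*

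*Proof.* The values $\varphi(f(x_i))$ are independent, with mean $\Phi_\varphi$ and variance at most $B^2(k+1)$. By Chebyshev's inequality, their average is within $\epsilon$ with probability at least $0.9$ for some $s=\Theta(\epsilon^{-2})$. If $ks\le n$, run RevHub and stop it at ten times the bound of Theorem 1, which happens with probability at most $0.1$. Otherwise $s_\epsilon=\Omega(n)$, and we compute all distances. □

**Remark.** For the three standard measures, $s=O(\epsilon^{-2})$ suffices with a constant independent of $k$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the same sample gives the entire distribution function of the frequencies within $\epsilon$.

**Hubs of every size.** A uniform sample misses large hubs when they are few. We can reach them by sampling a list entry instead. Computing their exact frequency is expensive, but finding one list that contains them is cheap on average.

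Let $G$ be the undirected multigraph with an edge $\{y,x\}$ for each $x\in kNN(y)$.

**Theorem 2.** *Let $\Lambda=n(2+\ln(n/k))$. The following hold for every $k$, every dissimilarity and $0<\epsilon\le1/2$.*

*(a) With $O(\epsilon^{-4}\log(1/\epsilon)\,\Lambda)$ expected distance computations, one can compute a function $\hat H$ such that, with probability at least $2/3$,*

$$H((1+\epsilon)t)-\epsilon\le\hat H(t)\le H(t/(1+\epsilon))+\epsilon\quad\text{for all }t>0.$$

*(b) A random walk on $G$ from a uniformly random point can be simulated exactly with at most $\Lambda+n$ expected distance computations per step.*

*Proof.* To test whether $x\in kNN(y)$, compute $\mathrm{dist}(y,x)$ and scan the other $n-2$ points in a fresh random order. Reject once $k$ of them are nearer than $x$, and accept if this never happens. If $x$ has rank $r>k$ for $y$, the expected position of the $k$-th nearer point is $k(n-1)/r$. So the expected cost satisfies $c(y,x)\le1+n\min\{1,k/r\}$ for every rank $r$. Summing over ranks gives $\sum_xc(y,x)\le k\Lambda$. With $w(x)=\sum_{y\ne x}c(y,x)$, we obtain

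$$\sum_xw(x)\le kn\Lambda.\tag{1}$$

(a) Compute the list of a random point and pick a random entry $x$ of it. Each $x$ is picked with probability $f(x)/(kn)$, so $\mathbf{Pr}[f(x)\ge t]=H(t)$. Test uniformly random points $y\ne x$ until one is accepted. By Wald's identity, this costs $w(x)/f(x)$ in expectation. When we average over $x$, the frequency cancels:

$$\sum_{x:\,f(x)>0}\frac{f(x)}{kn}\cdot\frac{w(x)}{f(x)}\le\Lambda.$$

Continue until $R=\Theta(\epsilon^{-2}\log(1/\epsilon))$ tests have accepted. If this takes $J$ tests, set $\hat f=R(n-1)/J$. By the Chernoff bounds, $\hat f$ is within a factor $1+\epsilon$ of $f(x)$ with probability at least $1-\epsilon/2$. Thus $\mathbf{Pr}[\hat f\ge t]$ satisfies the claimed inequalities with additive error $\epsilon/2$. Let $\hat H$ be the empirical tail of $\Theta(\epsilon^{-2})$ independent copies of $\hat f$, and apply the DKW inequality.

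(b) At a point $x$, draw uniformly among the $k$ positions of $kNN(x)$ and the $n-1$ points $y\ne x$. For a position, compute $kNN(x)$ and move to that entry. For a point $y$, move to $y$ if the test accepts $x\in kNN(y)$, and otherwise draw again. Each of the $k+f(x)$ edges at $x$ is equally likely, and the expected cost is at most $n+w(x)/(k+f(x))$.

The measure $(k+f(x))/(kn)$ is invariant under the walk and dominates the uniform distribution. It therefore dominates the law of the walk at every step. The claim follows from (1). □

## A Matching Lower Bound

We show that Corollary 1 is optimal for every non-affine $\varphi$.

**Theorem 3.** *Fix $k\ge1$ and a non-affine function $\varphi$. There are constants $c,\epsilon_0,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\epsilon\le\epsilon_0$. Suppose that, on every $n$-point metric space, a randomized algorithm makes at most $Q$ distance computations and estimates $\Phi_\varphi$ within $\epsilon$ with probability at least $2/3$. Then $Q\ge c\,Q^*(n,\epsilon)$.*

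We build an instance in which $\Phi_\varphi$ depends on a small correlation between pairs of points that have a common candidate neighbor. An algorithm must find about $s_\epsilon$ such pairs to detect the correlation. The distances are encoded so that the best candidate seen so far does not reveal how good it is. To pursue a true neighbor, the algorithm must then also pursue false ones at logarithmically many scales, and every scale costs the same.

In this section, constants may depend on $k$ and $\varphi$.

### The Instance

Choose $b\ge0$ with $\Delta=\varphi(b)-2\varphi(b+1)+\varphi(b+2)\ne0$. Let $m=2^L$ be the largest power of two with $(3+2b)m+k+1\le n$, so that $m=\Theta(n)$.

The data set has $m$ *rows* and $2m$ *columns*. The columns are split into sets $U$ and $V$ of size $m$. Each column has $b$ *satellites*, there are $k+1$ *anchors*, and the remaining points are *fillers*. The distances are:

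- 1 between anchors;
- 1.1 between each of the first $k-1$ anchors and every non-anchor;
- 1.2 between the $k$-th anchor and every column or filler;
- 1.3 between a satellite and its column;
- $1.5-z(y,x)/10$ between a row $y$ and a column $x$, for a *score* $z(y,x)\in[0,1)$;
- 2 for all other pairs.

All distances lie in $[1,2]$, so this is a metric. The list of a row consists of the first $k-1$ anchors and a column of highest score. We say that the row *chooses* this column. No other list depends on the scores. The frequency of a column is $b$ plus the number of rows that choose it, and all other frequencies are fixed.

A pair $(y,x)$ of a row and a column is an *entry*. Let $M=m^4$. A digit is an element of $\{0,\dots,M-1\}$, with arithmetic modulo $M$. Under the distribution $\mathbf P_0$, the following variables are all independent.

- Each row has uniform *secret digits* $a_0,\dots,a_L$.
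- Each entry has a *level* in $\{0,\dots,L\}$, which is at least $j$ with probability $2^{-j}$.
- Each entry has uniform *private digits* $r_1,\dots,r_L$.
- Each entry in a column of $U$ has a uniform *sign* $\tau\in\{-1,1\}$. Entries in columns of $V$ have $\tau=0$.

The score of an entry is the fraction whose $L+1$ digits in base $M$ are

$$\begin{cases}a_0,\dots,a_{j-1},\ a_j-1,\ r_{j+1},\dots,r_L&\text{if its level is }j<L,\\ a_0,\dots,a_{L-1},\ a_L+\tau&\text{if its level is }L.\end{cases}\tag{2}$$

Entries of level $L$ are called *top*. An entry is top with probability $1/m$.

A row *touches* a column if their entry is top, or if the row has no top entry and that column has the strictly highest score. This defines a bipartite graph. A *good path* is a connected component of this graph that is a path

$$v-y-u-y'-v',\qquad u\in U,\quad v,v'\in V.$$

Its four edges are top entries. Let $g$ be the number of good paths.

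Call the instance *regular* if no secret digit is $0$ or $M-1$, and no two non-top entries of a row have the same last digit. In a regular instance, a higher level gives a higher score within a row, and every row chooses a column that it touches. A row $y$ of a good path chooses $u$ exactly when the sign of $(y,u)$ is $+1$.

**Lemma 1.** *With probability $1-O(1/m)$ under $\mathbf P_0$, the instance is regular and $g\ge m/20000$.*

*Proof.* By the union bound, regularity fails with probability $O(m^3/M)$.

By symmetry among the $2m$ columns, a row touches a given column with probability at most $1/m+1/(2m)$. There are $m\binom m2m(m-1)$ possible paths. The rows are independent, so each path is good with probability at least

$$\Big(m^{-2}(1-1/m)^{2m-2}\Big)^2\Big(1-\frac9{2m}\Big)^{m-2}.$$

Hence $\mathbf E[g]\ge(e^{-8.5}/2-o(1))m\ge m/10000$ for large $m$.

Resampling one row changes $g$ by at most the number of columns that the row touches before or after. This number has bounded second moment. The Efron–Stein inequality gives $\mathbf{Var}[g]=O(m)$, and Chebyshev's inequality completes the proof. □

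### The Cost of Finding Good Paths

We may assume that the algorithm queries only entries and never repeats a query. All probabilities in this subsection refer to $\mathbf P_0$.

By *the past* we mean the algorithm's coins, all secret digits, and all variables of the entries queried so far. Given the past, the level of the next queried entry has its original distribution.

Fix an integer $\ell$ with

$$1\le\ell\le L,\qquad Q\,\ell^2\,2^\ell\le m^2.\tag{3}$$

A query is *marked* if its column has already received at least $m/\ell$ queries. At most $K=Q\ell/m$ columns ever reach this count. So each row receives at most $K$ marked queries.

**Lemma 2.** *Let $T_y$ be the number of queries in row $y$. Let $E_y$ be the event that two top entries of $y$ are queried, at least one of them by a marked query. Then*

$$\mathbf{Pr}[E_y]\le\frac{3\,\mathbf E[T_y]}{m\ell}.$$

*Proof.* Call an entry of $y$ *high* if its level is at least $L-\ell$. If $E_y$ occurs, then one of the following occurs in row $y$.

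- Case 1: a marked query hits a top entry after some high entry has been queried.
- Case 2: the first high entry queried is top, and another top entry is queried later.

*Case 1.* Some high entry is queried with probability at most $2^{\ell-L}\mathbf E[T_y]$. Given the past at the first such query, the later marked queries hit a top entry with probability at most $K/m$. By (3), Case 1 has probability at most

$$\frac{2^\ell}m\,\mathbf E[T_y]\,\frac{Q\ell}{m^2}\le\frac{\mathbf E[T_y]}{m\ell}.$$

*Case 2.* Let $A_j$ be the event that a high entry is queried and the first one has level $j$. Let $F_j$ be the event that, after the first high entry, another entry of $y$ of level at least $j$ is queried. Case 2 is $A_L\cap F_L$. We claim that for $L-\ell\le j<L$,

$$\mathbf{Pr}[A_j\cap F_j]=2^{L-j-1}\,\mathbf{Pr}[A_L\cap F_j].\tag{4}$$

Fix an entry $e$ of $y$. Condition on the algorithm's coins, all other rows, the digits $a_0,\dots,a_{j-1}$ of $y$, and the levels, private digits and signs of all entries of $y$ other than $e$. By (2), this fixes the scores of all those entries that have level below $j$. It therefore determines whether $e$ is queried with no high entry of $y$ queried before it. Suppose that it is.

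Whether $e$ has level $j$ or level $L$, its score consists of $a_0,\dots,a_{j-1}$ followed by $L-j+1$ independent uniform digits. So its conditional law is the same in both cases. This score determines the run until the algorithm either stops or queries another entry of $y$ of level at least $j$. In particular, it determines whether $F_j$ occurs. Hence $F_j$ has the same conditional probability in both cases. The two levels have probabilities $2^{-j-1}$ and $2^{-L}$. Averaging over the conditioning and summing over $e$ proves (4).

Once $A_j$ has occurred, each later query in $y$ has level at least $j$ with probability $2^{-j}$ given the past. Thus $\mathbf{Pr}[A_j\cap F_j]\le2^{-j}\mathbf E[T_y\mathbf 1_{A_j}]$. Combining this with (4) and $F_L\subseteq F_j$, we get

$$\mathbf E[T_y\mathbf 1_{A_j}]\ge\frac m2\,\mathbf{Pr}[A_L\cap F_L].$$

The $\ell$ events $A_{L-\ell},\dots,A_{L-1}$ are disjoint. Summing over them shows that Case 2 has probability at most $2\mathbf E[T_y]/(m\ell)$. □

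Call a good path *completed* if all four of its top entries are queried.

**Lemma 3.** *Under (3), the number $N$ of completed good paths satisfies $\mathbf E[N]\le4Q/(m\ell)$.*

*Proof.* Let $W$ be the number of pairs of unmarked queries that lie in the same column and both hit top entries. For a completed path, either $(y,u)$ and $(y',u)$ form such a pair, or one of $E_y$ and $E_{y'}$ occurs. Good paths are disjoint, so

$$N\le W+\sum_y\mathbf 1_{E_y}.$$

In expectation, at most $Q/m$ queries hit top entries. Each is followed by at most $m/\ell$ unmarked queries in its column, and each of those is top with probability $1/m$ given its past. Hence $\mathbf E[W]\le Q/(m\ell)$. Lemma 2 and $\sum_yT_y\le Q$ give the result. □

### Proof of Theorem 3

Let $\delta=C/\sqrt{s_\epsilon}$, where $C$ is a sufficiently large constant. Choose $\epsilon_0$ and $n_0$ so that $\delta\le1/4$. Note that $\epsilon\le\delta/C$ and $\delta^2m=\Omega(C^2n/s_\epsilon)$.

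The good paths depend neither on the signs nor on the digits $a_L$. Define $\mathbf P_\delta$ by sampling from $\mathbf P_0$ and then redrawing the two signs of each good path, independently across paths. Each sign stays uniform, but the two agree with probability $1/2+\delta$. Lemma 1 also holds under $\mathbf P_\delta$.

Let $\omega$ consist of the algorithm's coins and all variables, except the two signs and the two digits $a_L$ of each good path. It has the same law under both distributions. Consider an observer who sees $\omega$ and the answers to all queries.

*The observer can distinguish $\mathbf P_0$ from $\mathbf P_\delta$.* For a good path, let $i,i'\in\{0,1\}$ indicate that its two signs are $+1$, and put

$$\xi=\varphi(b+i+i')+\varphi(b+1-i)+\varphi(b+1-i').$$

In a regular instance, $n\Phi_\varphi$ is a function of $\omega$ plus the sum of $\xi$ over the good paths. Given $\omega$, these $g$ terms are independent and bounded by a constant. Passing from $\mathbf P_0$ to $\mathbf P_\delta$ changes the mean of each term by $\delta\Delta/2$.

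Suppose $g\ge m/20000$. By Chebyshev's inequality, the sum deviates from its conditional mean by $g\delta|\Delta|/8$ or more with probability $O(1/(g\delta^2))$. For large $C$ this is at most $0.01$, and also $\epsilon n<g\delta|\Delta|/8$.

The observer multiplies the algorithm's output by $n$, subtracts the known function of $\omega$, and picks the nearer of the two conditional means. Under either distribution this errs with probability at most $1/3+0.01+O(1/m)\le3/8$. So the two laws of the observer's view have total variation distance at least $1/4$. By Pinsker's inequality, their Kullback–Leibler divergence satisfies

$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\delta)\ge1/8.\tag{5}$$

*Only completed paths carry information.* Given $\omega$, the only unknown parts of the scores are the last digits of the top entries of good paths. In a row of such a path, these digits are $a_L$ and $a_L+\tau$. Whichever is queried first is uniform and independent of the signs. The second reveals the sign.

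The first sign revealed in a path is uniform under both distributions. So the conditional law of an answer differs only when the query completes a path. That answer reveals whether the two signs agree, which has probability $1/2$ or $1/2+\delta$. By the chain rule,

$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\delta)=-\tfrac12\ln(1-4\delta^2)\,\mathbf E_0[N]\le3\delta^2\,\mathbf E_0[N].\tag{6}$$

Set $\ell=\lfloor\frac14\log_2(\delta^2m)\rfloor$. For large $C$ we have $1\le\ell\le L$ and $\ell=\Omega(\ln(en/s_\epsilon))$. Suppose that $Q\le m\ell/(100\delta^2)$. Then $Q\ell^22^\ell\le m2^{4\ell}/\delta^2\le m^2$, so (3) holds. Lemma 3 and (6) bound the divergence by $0.12$, which contradicts (5). Therefore

$$Q>\frac{m\ell}{100\,\delta^2}=\Omega(Q^*(n,\epsilon)).\qquad\square$$

**Remark (L2 and dot product).** The matrix with unit diagonal and off-diagonal entries $-\mathrm{dist}(x,y)/(4n)$ is diagonally dominant. It is therefore the Gram matrix of unit vectors in $\mathbb R^n$. Their L2 distances and dot products are known strictly monotone functions of $\mathrm{dist}$. So Theorem 3 also holds for these measures in dimension $n$, when the algorithm sees their values but not the coordinates.

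**Remark (list-based methods).** Take $b=0$ and let the rows choose an arbitrary sequence of columns. The number of antihubs is a known quantity minus the number of distinct chosen columns, and a list reveals at most one term of the sequence. By the bound of Raskhodnikova et al. (2009), a method that only reads kNN lists needs $n^{1-o(1)}$ of them to estimate the antihub fraction within a small constant. The filtering and validating steps of SamHub are of this kind.

## The Cost of Skewness

A single point of frequency about $n^{1/3}$ can change the skewness by a constant. This makes the skewness harder to estimate than the measures above.

Let $\mathrm{Skew}(\theta)$ be the following problem: given a data set with $\sigma\ge1/2$, decide with probability at least $2/3$ whether $S^k\le\theta$ or $S^k\ge2\theta$. The condition on $\sigma$ excludes nearly regular kNN graphs, where the denominator of $S^k$ is close to zero.

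The *Orthogonal Vectors (OV) problem* asks whether two sets $\mathcal A,\mathcal B\subseteq\{0,1\}^D$ of size $m$ contain an orthogonal pair $(\alpha,\beta)\in\mathcal A\times\mathcal B$. The OV conjecture states that no randomized algorithm solves it in time $m^{2-\gamma}\mathrm{poly}(D)$ for any $\gamma>0$. It follows from the randomized Strong Exponential Time Hypothesis (Williams 2005).

**Theorem 4.** *Fix $k$. There is a constant $c>0$ such that the following hold.*

*(a) For $1\le\theta\le c\sqrt n$, $\mathrm{Skew}(\theta)$ can be solved with $O(n^{5/3}/\theta^{1/3})$ evaluations of any dissimilarity.*

*(b) In the same range, $\Omega(n^{5/3}/\theta^{1/3})$ evaluations are necessary, even for metrics.*

*(c) Under the OV conjecture, there is no $\gamma>0$ for which $\mathrm{Skew}(1)$ on $n$ given points of $\{0,1\}^d$, with L1 or L2, can be solved in time $n^{5/3-\gamma}\mathrm{poly}(d)$.*

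*Proof.* (a) Draw $s$ independent random list entries, at cost less than $n$ each. They have law $p(x)=f(x)/(kn)$. Let $P_q=\sum_xp(x)^q$. For $q\in\{2,3\}$, let $\hat P_q$ be the fraction of $q$-subsets of the draws whose members all coincide. Then $\mathbf E[\hat P_q]=P_q$.

A fraction $O(s^{-j})$ of the pairs of $q$-subsets share exactly $j\ge1$ draws. The covariance of such a pair is at most $P_{2q-j}\le P_q^{2-j/q}$. So for any $Z\ge P_q$,

$$\mathbf{Var}[\hat P_q]=O\Big(Z^2\sum_{j=1}^q(sZ^{1/q})^{-j}\Big).$$

Let $0<\eta<1$, and take $s=\Theta(\eta^{-2}n^{2/3}/\theta^{1/3})$ with a large constant. Since $\theta\le\sqrt n$, we have $s=\Omega(\eta^{-2}\sqrt n)$. Use $Z=P_2\ge1/n$ for $q=2$, and $Z=\max\{P_3,\theta/n^2\}$ for $q=3$. With probability at least $2/3$, both estimates have error at most $\eta Z$.

The raw moments of the frequencies are $M_q=k^qn^{q-1}P_q$. We thus know $M_2$ within $\eta M_2$, and $M_3$ within $\eta\max\{M_3,k^3\theta\}$. Since $\sigma\ge1/2$,

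$$M_2=\sigma^2+k^2=O(\sigma^2),\qquad M_3=\mu_3+3k\sigma^2+k^3=O\big(\sigma^3(1+|S^k|)\big).$$

For small $\eta$, solving these identities gives $\sigma$ within a factor $1\pm O(\eta)$, and $\mu_3$ within $O(\eta\sigma^3(\theta+|S^k|))$. Hence we obtain $S^k$ within $O(\eta(\theta+|S^k|))$. Take $\eta$ to be a small constant and compare the estimate with $3\theta/2$.

(b) Let $n=(2k+3)m$. The data set has $m$ rows and $2m$ groups of $k+1$ consecutively indexed points. Each row owns one group, and the other $m$ groups are *spare*. For other values of $n$, append the leftover points to an owned group. This changes $O(1)$ frequencies by $O(1)$ and does not affect the conclusions.

In our instances, the members of a group list each other. Each row lists the first $k$ members of its own group or of one spare group. Let $h_i$ be the number of rows that list spare group $i$, and let $\nu=\sum_ih_i^2/n$. Direct counting gives

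$$\frac25\le\frac{k^2+k}{2k+3}\le\sigma^2\le k^2+k+k\nu,\qquad\mu_3\ge\frac1n\sum_ih_i^3-k^3.\tag{7}$$

If all $h_i=0$, then $\mu_3=(k-k^3)m/n\le0$, so $S^k\le\theta$.

Let $h=\lceil(A\theta n)^{1/3}\rceil$ for a large constant $A$, and let $c=1/A$, so that $h\le2\sqrt n$. By (7),

$$\nu\le4\ \text{ and }\ \max_ih_i\ge h\quad\Longrightarrow\quad S^k\ge\frac{A\theta-k^3}{(k^2+5k)^{3/2}}\ge2\theta.\tag{8}$$

In the base instance, the distance is 1 within a group, 1.5 between a row and its own group, and 2 otherwise. Here all $h_i=0$. In the planted instance, we lower to 1.4 the distances between $h$ random rows and one random spare group. Then $S^k\ge2\theta$ by (8).

A run with $Q$ queries on the base instance meets a lowered distance with probability at most $Qh/m^2$. Otherwise the two runs coincide. This probability must be at least $1/3$, so $Q\ge m^2/(3h)$.

(c) Take $\theta=1$ and an OV instance $\mathcal A,\mathcal B$ of size $m$. Split $\mathcal A$ into $O(h)=O(m^{1/3})$ blocks of at most $m/h$ vectors. For each block we build a data set of the form used in (b). Assign a vector $\alpha_y$ of the block to each of the $m$ rows, using every vector at least $h$ times.

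Encode vectors coordinatewise by

$$\chi(0)=000,\quad\chi(1)=101,\qquad\psi(0)=100,\quad\psi(1)=010.$$

The Hamming distance between $\chi(\alpha)$ and $\psi(\beta)$ is $D+2\langle\alpha,\beta\rangle$.

Let $q$ be the least prime above $D+1+2\lceil\log_2m\rceil$. Give each row a different polynomial over $\mathbb F_q$ of degree below $\lceil\log_2m\rceil$, and let $u_y\in\{0,1\}^{q^2}$ be the indicator of its graph. These words have weight $q$ and pairwise distances above $q+D+1$. Place

- row $y$ at $(u_y,\,0^{q+D+1},\,\chi(\alpha_y))$;
- its own group at $(u_y,\,1^{q+D+1},\,\chi(\alpha_y))$;
- one spare group at $(0^{q^2},\,0^{q+D+1},\,\psi(\beta))$ for each $\beta\in\mathcal B$.

Row $y$ is at distance $q+D+1$ from its own group and $q+D+2\langle\alpha_y,\beta\rangle$ from the group of $\beta$. All other points are farther than its own group. So $y$ lists the first spare group orthogonal to $\alpha_y$ if there is one, and its own group otherwise.

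To make the points distinct, write every coordinate twice and append $k+1$ coordinates. The $j$-th member of each group gets the $j$-th unit vector there, and rows get zeros. The lists do not change, and they are the same under L1 and L2.

If the block has no orthogonal pair, then $S^k\le0$. Otherwise some $h_i$ is nonzero, and every nonzero $h_i$ is at least $h$. If $\nu\le4$, then $S^k\ge2$ by (8). If $\nu>4$, note that at most $n/h$ of the $h_i$ are nonzero. Hölder's inequality gives $\sum_ih_i^3/n\ge\nu^{3/2}\sqrt h$, and (7) yields $S^k=\Omega(\sqrt h)\ge2$ for large $n$.

We may assume $\gamma<2/3$. Running the assumed algorithm $O(\log m)$ times on each block solves OV in time $m^{2-\gamma}\mathrm{poly}(D,\log m)$, which contradicts the conjecture. □

**Remark.** With $\theta=1$, the proof of (a) estimates $S^k$ within $\epsilon(1+|S^k|)$ using $O(n^{5/3}/\epsilon^2)$ distance computations, for fixed $k$ and $\sigma\ge1/2$. SamHub uses $O(sn)$ distance computations. By (b), its skewness estimate cannot be reliable on all inputs unless $s=\Omega(n^{2/3})$.

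## Conclusion

For fixed $k$ and a black-box distance, the antihub fraction, the Robin Hood index and the hub occurrence can be estimated to small constant accuracy with $\Theta(n\log n)$ distance computations. RevHub attains this bound and stays optimal as the accuracy increases. Verifying hubness through the skewness takes $\Theta(n^{5/3})$ distance computations when $\sigma\ge1/2$. This gap is a computational reason to prefer the former measures on large data sets.

We leave open the optimal dependence on a growing $k$, and whether access to coordinates in moderate dimension can remove the logarithm.
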